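\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf Exact Co-design Under a Two-state State-dependent Markovian Channel Is Undecidable When the Vehicle Has Memory but Does Not Observe the Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the state-dependent Markov channel (SD-MC) model of Hu and Tamba, a vehicle on a factory floor shapes the data rate of a wireless control loop without observing that rate. They treat the channel with two rates as the tractable case of their co-design problem. This paper shows that the case has no exact algorithmic solution once the vehicle may remember its own path. For a scalar linear plant, it is undecidable whether the best maximum allowable transmission interval (MATI) exceeds that of a given i.i.d.\ channel. This holds for almost sure convergence and for convergence of any fixed integer moment. It is also undecidable whether the optimal average cost lies below a given rational number. Both statements hold with one power level, a fixed finite floor layout, a single binary decision, and channel transition probabilities arbitrarily close to those of the i.i.d.\ channel. The proof places the run of a Turing machine in the digits of the optimal switching threshold. Two complementary results concern almost sure convergence on regenerative instances with mixing channels. There, linear programs approximate the best MATI to any accuracy, whereas the best MATI over stationary policies is NP-hard to approximate within some constant.
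\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Moving machinery changes the quality of industrial radio links, and some of that machinery can be controlled. Hu and Tamba \cite{HT} model this situation by a Markov chain of data rates whose transition probabilities depend on the transmission power and on the state of a Markov decision process (MDP), such as the position of a forklift. They ask for the MATI of a networked control system (NCS) that uses the link, and for policies that minimize an average cost subject to stability. They answer with a sufficient condition on the MATI and a polynomial program over stationary policies. For two rates the program is quadratic, and under a semidefiniteness condition they solve it by semidefinite programming.

It is natural to try to make this answer exact, at least for two rates and a scalar plant. One would replace the sufficient condition by a data-rate theorem, optimize over all policies, and accept a larger program. This paper proves that no program computable from the data can do so. The obstruction is the information pattern of \cite{HT}: the vehicle influences the channel, but it chooses its actions from its own state only.

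\subsection{Related Work}
Channels driven by an environment were studied in \cite{QAJ,HWO}. Data-rate theorems give exact stability limits for constant rates \cite{TM} and for uncontrolled Markov rates \cite{MCF}. Stabilizing policies for linear systems switched by an MDP are synthesized in \cite{WCT}. If the vehicle observes the rate, the average-cost problem is a finite MDP and is solved by linear programming \cite{Put}.

Undecidability is known for boundedness of matrix products \cite{BT}, for stabilization by switching \cite{JM}, and for unobserved MDPs \cite{MHC}. For unobserved MDPs that forget their initial state, the value can be approximated although the exact problem remains undecidable \cite{CLSZ}. The closest result on small hidden state spaces is due to Rote \cite{Rote}. He proves that the threshold problem is undecidable for probabilistic automata with positive matrices and seven states, or six states with rational outputs. His reduction uses the hidden distribution to store two words and to test them for equality. Raskin and Sankur \cite{RS} consider an observed MDP with one hidden bit that is constant and can be learned. They prove NP-hardness and give an approximation procedure. An exact threshold problem for discounted robust MDPs was recently shown to be undecidable \cite{RMDP}.

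In this paper the hidden part has two states, the least possible number, and it accompanies an observed MDP of fixed size. The hidden bit produces no observation and is almost completely refreshed at each step. Its conditional law is therefore one real number, and every move of the vehicle contracts that number. We know of no earlier undecidability result under these restrictions.

The proof borrows three ideas: sequences that compute by reading themselves \cite{CM,EH}, real functions evaluated by matrix products along digit expansions \cite{CK}, and Turakainen's conversion of signed matrices into stochastic ones \cite{Tur}. The new step is to make such a sequence the digit expansion of the solution of a Bellman equation, and to use its early digits to cancel the nonlinear terms created by its later digits. Lemma \ref{lem:rate} and Proposition \ref{prop:lp} use standard arguments. Proposition \ref{prop:np} adapts the known hardness of memoryless control \cite{Lit,VLB} to the present model.

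\subsection{Contributions}
All results concern a scalar plant, two rates, one power level, and a vehicle that does not observe the channel.
\begin{itemize}
\item Over policies with memory, the strict threshold problems for the MATI and for the co-design cost are undecidable (Theorem \ref{thm:main}). This holds on one fixed layout with a single binary decision, and in every neighborhood of every nondegenerate rational i.i.d.\ channel.
\item Consequently, no computable polynomial, semidefinite or linear program is exact. For almost sure stability, the memory that a deterministic vehicle policy needs has no computable bound (Corollary \ref{cor}).
\item For almost sure stability on regenerative instances with mixing channels, a linear program with $O(1/\eps)$ states per region gives the MATI within $\eps$. Restricting the vehicle to stationary policies makes some constant accuracy NP-hard (Propositions \ref{prop:lp} and \ref{prop:np}).
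\end{itemize}

Section \ref{sec:sys} describes the system and Section \ref{sec:prob} poses the problems. Section \ref{sec:main} states the results, Section \ref{sec:ex} illustrates the construction, and Section \ref{sec:con} draws conclusions. The longer proofs are collected in Section \ref{sec:app}.

\emph{Notations:} Vectors and matrices carry the infinity norm $|\cdot|$. The set of finite words over $\mathcal D=\{1,2,3\}$ is $\mathcal D^*$, and $|w|$ is the length of a word. The indicator of an event is $\mathbf 1\{\cdot\}$. All policies, encoders and controllers are measurable.

\section{System Framework}\label{sec:sys}
We use a special case of the framework in \cite{HT}, so the lower bounds also apply to any larger class of plants, channels and power sets.

\subsection{Plant, Transmitter and Remote Controller}
The plant is
\begin{equation}\label{plant}
\dot x=hx+u,\qquad |x(0)|\le 1,
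\end{equation}
with $h>0$. At time $t_k=kT$, $k\ge1$, the transmitter sends one of $2^{R_k}$ symbols. Here $R_k\in\{r_1,r_2\}$, where $0\le r_1<r_2$ are integers. The encoder may be any causal map. The controller may be any causal function of the received symbols, the rates and the path of the vehicle. We write $B_k=R_1+\dots+R_k$.

\subsection{Controlled Environment and Two-state SD-MC}
The vehicle is a finite MDP with regions $S$, initial region $s_0$, action sets $A(s)$ and transition probabilities $q(s'|s,a)$. Its \emph{layout} consists of $S$, $s_0$, the action sets and the support of $q$. There is one power level, so the channel is described by
\begin{equation}
\Prob\{R_{k+1}=r_i\mid R_k=r_j,\ s_k=s\}=P_{ij}(s),\qquad R_0=r_1 .
\end{equation}
Given the past and the action $a_k$, the variables $s_{k+1}$ and $R_{k+1}$ are drawn independently from these laws.

A \emph{policy} $\mu$ draws $a_k$ from a distribution that depends on $(s_0,a_0,\dots,s_k)$. It is \emph{stationary} if the distribution depends on $s_k$ only. Let $\mathcal H$ denote the whole trajectory of the vehicle. Since policies do not use the rates, conditionally on $\mathcal H$ the rates form a Markov chain with transition matrices $P(s_0),P(s_1),\dots$

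An \emph{instance} is a pair $(q,P)$ with rational entries. It is \emph{regenerative} if $P_{21}(s_0)=P_{22}(s_0)$ and the vehicle returns to $s_0$ almost surely from every region under every policy. The part of a trajectory between consecutive visits to $s_0$ is a \emph{tour}.

\section{Problem Formulation}\label{sec:prob}
\begin{definition}\label{def:stab}
The loop is \emph{stable of order $0$} if $x(t)\to0$ almost surely for every $|x(0)|\le1$. For an integer $m\ge1$, it is \emph{stable of order $m$} if $\sup_{|x(0)|\le1}\E|x(t)|^m\to0$. The MATI $T_m(\mu)$ is the supremum of the periods $T$ for which some encoder and controller achieve stability of order $m$ under $\mu$, and is $0$ if there is no such period. The best MATI is $T_m^\star=\sup_\mu T_m(\mu)$.
\end{definition}

Orders $0$ and $1$ are the convergence requirements in the almost sure stability and the stability in expectation of \cite{HT}. Order $2$ is mean-square convergence.

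\begin{lemma}\label{lem:rate}
Fix a policy and a period $T$, and let $\xi_k=e^{hkT}2^{-B_k}$.
\begin{enumerate}
\item Stability of order $m\ge1$ is achievable if and only if $\E\xi_k^m\to0$.
\item Stability of order $0$ is achievable if $\liminf_k B_k/k>hT/\ln2$ almost surely. If it is achievable, then $\Prob\{B_k/k>hT/\ln 2\}\to1$, and hence $\liminf_k\E B_k/k\ge hT/\ln2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

Fix a rational $\rho\in(0,1)$ and let $\bar r=(1-\rho)r_1+\rho r_2$. By Lemma \ref{lem:rate}, the i.i.d.\ channel with $\Prob\{R_k=r_2\}=\rho$ has the MATIs
\begin{equation}\label{ref}
\overline T_0=\frac{\bar r\ln2}{h},\qquad
\overline T_m=-\frac{\ln\big((1-\rho)2^{-mr_1}+\rho\,2^{-mr_2}\big)}{mh}\quad(m\ge1).
\end{equation}
The two problems of \cite{HT} lead to the following decision problems.

\begin{problem}[Stability Problem]\label{p1}
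Given an instance, decide whether $T_m^\star>\overline T_m$.
\end{problem}

\begin{problem}[Co-design Problem]\label{p2}
Fix $T\in(0,\overline T_0)$. Given an instance, let $J^\star$ be the infimum of
\[
\limsup_{k\to\infty}\frac1k\,\E\sum_{j=1}^k\mathbf 1\{R_j=r_1\}
\]
over the policies under which stability of order $0$ is achievable with period $T$. Decide whether $J^\star<1-\rho$.
\end{problem}

\section{Main Results}\label{sec:main}
This section first states the lower bound and its consequences. It then gives the three steps of the reduction, and finally turns to approximation.

\subsection{Undecidability for the Two-state SD-MC}
\begin{theorem}\label{thm:main}
There is a fixed layout, in which one region has two actions and every other region has one, with the following property. Fix $h>0$, integers $0\le r_1<r_2$ and $m\ge0$, and rationals $\rho\in(0,1)$ and $\delta\in(0,1/2)$. Then Problems \ref{p1} and \ref{p2} are undecidable on the regenerative instances with this layout that satisfy
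\begin{equation}\label{near}
\rho-\delta\le P_{21}(s)\le P_{22}(s)\le\rho+\delta\qquad\text{for all }s\in S .
\end{equation}
\end{theorem}
\begin{IEEEproof}
We use Lemma \ref{lem:queue} and Propositions \ref{prop:writer} and \ref{prop:embed} below. For Problem \ref{p2}, take $m=0$. Proposition \ref{prop:embed} supplies three slopes, and for these slopes Proposition \ref{prop:writer} supplies a width $K$. Together they convert a queue machine of width $K$ with $N_0$ states into an instance whose answer is yes exactly when the machine halts. The layout depends only on $N_0$. By Lemma \ref{lem:queue}, halting is undecidable for these machines.
\end{IEEEproof}

\begin{corollary}\label{cor}
The following hold on the class of instances in Theorem \ref{thm:main}.
\begin{enumerate}
\item No algorithm converts each instance into a finite polynomial program with rational coefficients whose optimal value is $J^\star$. No algorithm converts it into a finite system of rational polynomial equations and inequalities that is solvable exactly when $T_m^\star>\overline T_m$.
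\item Every decidable sufficient condition for $T^\star_m>\overline T_m$ fails on infinitely many instances that satisfy this inequality.
\item If $T_0^\star>\overline T_0$, then some deterministic finite-memory policy has $T_0(\mu)>\overline T_0$. No computable function of the instance bounds the number of memory states needed.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1) follows because the first-order theory of the reals is decidable \cite{Tar}. In part 2), finitely many exceptions could be stored in a table, which would decide Problem \ref{p1}. The first claim of part 3) follows from Proposition \ref{prop:lp}. Under a deterministic finite-memory policy, the region, the memory and the rate form a finite rational Markov chain. By Lemma \ref{lem:rate}, $hT_0(\mu)/\ln2$ is the least mean rate among its reachable recurrent classes, which is a computable rational number. A computable bound on the memory would thus decide Problem \ref{p1} by enumeration.
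\end{IEEEproof}

\begin{remark}
Corollary \ref{cor} does not conflict with the solvability of the program in \cite{HT}. That program is posed for stationary policies and uses a sufficient stability condition. Its joint law of region and rate is not constrained by the dynamics of the vehicle, and only the law of the region is matched afterwards. The corollary says that no computable refinement of the program, whatever its degree or size, solves the underlying problem exactly.
\end{remark}

\subsection{Computing in the Digits of a Threshold}
The first step describes a computation by a sequence that generates itself much faster than it is read.

\begin{definition}
A \emph{queue machine of width $K\ge1$} has a finite state set $\Theta$, distinct states $\theta_0$ and $\theta_H$, a transition map $\tau:\Theta\times\mathcal D\to\Theta$, and output words $o(\theta)\in\mathcal D^*$ of length at least $K$. It generates digits $d_n$ and states $\theta_n$ by
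\begin{equation}\label{queue}
d_1d_2d_3\cdots=o(\theta_0)\,o(\theta_1)\,o(\theta_2)\cdots,\qquad \theta_n=\tau(\theta_{n-1},d_n).
\end{equation}
It \emph{halts} if $\theta_n=\theta_H$ for some $n$.
\end{definition}
The recursion is well defined because $d_n$ lies in one of the first $n$ output words. The sequences are infinite whether or not the machine halts.

\begin{lemma}\label{lem:queue}
There is a constant $N_0$ such that, for every $K$, halting is undecidable for queue machines of width $K$ with $N_0$ states.
\end{lemma}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

The second step turns the sequence into the solution of a scalar Bellman equation. Fix rational \emph{slopes} $\alpha_1,\alpha_2,\alpha_3\in(0,1/6]$ and put
\[
f_d(y)=\alpha_dy+d/10,\qquad I=[0,1/2],\qquad \mathcal V=\{0,\,0.1,\,0.4,\,0.5\}.
\]
The intervals $f_1(I),f_2(I),f_3(I)$ are disjoint, appear in this order, and lie in $[0.1,0.4]$. The elements of $\mathcal V$ are called \emph{seeds}.

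\begin{definition}
A \emph{writer} is a finite directed multigraph with a source that has no incoming edge and a terminal node that has no outgoing edge. Each edge $e$ has a rational weight $p_e>0$, and the weights leaving any node sum to at most $1/4$. Edges leaving the source are labeled by seeds, and all other edges by digits. For a path $\pi$ from the source to the terminal node, $p_\pi$ is the product of its weights. The number $v_\pi\in I$ is obtained from its seed by applying the maps $f_d$ in the order of the path. The \emph{function of the writer} is
\begin{equation}
\Phi(y)=\sum_\pi p_\pi\max\{y,v_\pi\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:writer}
For any slopes there is a $K$ with the following property. From a queue machine of width $K$ with $N_0$ states one can compute writers $F,G$ and rationals $c_F,c_G\in[-2,2]$ such that some $\zeta\in I$ satisfies
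\begin{equation}\label{bell}
c_F+\Phi_F(\zeta)=\zeta,\qquad \Delta:=c_G+\Phi_G(\zeta)\ge0,
\end{equation}
and $\Delta>0$ if and only if the machine halts. The graphs of $F$ and $G$ depend only on $N_0$.
\end{proposition}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

\begin{remark}
The number $\zeta$ has the digits \eqref{queue}. A signed sum of four terms $\max\{\zeta,v\}$ tests whether a given word is a prefix of these digits. Signed weights are not probabilities, so they must be added to a positive background. The background contributes an unwanted convex term $U(\zeta)$, and no writer has $-U$ as its function. However, $U$ needs to be cancelled only at the point $\zeta$. The first $n$ digits of $\zeta$ determine its first $Kn$ digits, so prefix tests with very small weights can reproduce the number $U(\zeta)$ exactly. These weights fit under the same background and create no further unwanted term.
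\end{remark}

The last step realizes \eqref{bell} as a co-design problem.

\begin{proposition}\label{prop:embed}
Fix $h,r_1,r_2,m,\rho,\delta$ as in Theorem \ref{thm:main}. There are slopes with the following property. From writers $F,G$ and rationals $c_F,c_G\in[-2,2]$ one can compute a regenerative instance that satisfies \eqref{near}. Its layout depends only on the graphs of the writers, one region has two actions, and every other region has one. If \eqref{bell} holds for some $\zeta\in I$, then
\[
T_m^\star>\overline T_m\iff\Delta>0 .
\]
If $m=0$, these conditions are also equivalent to $J^\star<1-\rho$.
\end{proposition}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

\subsection{Approximation and Stationary Policies}
For order $0$, the instances of Theorem \ref{thm:main} cannot be given a fixed gap in the MATI, because the best MATI can be approximated on them.

\begin{proposition}\label{prop:lp}
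Consider a regenerative instance with $|P_{22}(s)-P_{21}(s)|\le\vartheta<1$ for all $s$. For each $n\ge1$, the linear program of a finite MDP with at most $(n+1)|S|$ states yields a number $T^{(n)}$ and a deterministic policy $\mu_n$ with $n+1$ memory states such that
\[
T^{(n)}-\eps_n\le T_0(\mu_n)\le T_0^\star\le T^{(n)}+\eps_n,\qquad
\eps_n=\frac{(r_2-r_1)\ln2}{hn(1-\vartheta)} .
\]
\end{proposition}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

Unless $\mathrm P=\mathrm{NP}$, no such polynomial-time scheme exists for the stationary policies used in \cite{HT}.

\begin{proposition}\label{prop:np}
Fix $h,r_1,r_2,\rho,\delta$ as in Theorem \ref{thm:main}, and let the layout be part of the input. There is an $\eps_0>0$ such that approximating $\sup\{T_0(\mu):\mu\text{ stationary}\}$ within $\eps_0$ is NP-hard on regenerative instances with $|P_{2j}(s)-\rho|\le\delta$ for all $j$ and $s$.
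\end{proposition}
\begin{IEEEproof} See Section \ref{sec:app}. \end{IEEEproof}

\section{An Illustrative Example}\label{sec:ex}
Suppose that a region has $P_{21}=d/10$ and $P_{22}=(d+1)/10$. A step in this region changes the probability $y$ of the high rate into $(y+d)/10$. It therefore writes the digit $d$ in front of the decimal expansion of $y$. A vehicle that starts from a seed and crosses regions of types $1$ and then $2$ leaves $y$ at one of $0.210$, $0.211$, $0.214$, $0.215$.

Now let the vehicle choose between a payoff $y$ and a restart worth $\zeta=0.2131\ldots$ Raise the probabilities of the two outer seeds on this route by a small amount $\beta$, and lower those of the two inner seeds by $\beta$. With $\zeta$ held fixed, the expected payoff changes by
\[
\beta\,(\zeta-\zeta-0.214+0.215)=0.001\,\beta .
\]
The same change on the route that writes $22$ gives $\beta\,(0.220-0.221-0.224+0.225)=0$. On the route that writes $13$ it gives $\beta\,(\zeta-\zeta-\zeta+\zeta)=0$. Thus only the route that spells a prefix of $\zeta$ responds. When $\zeta$ is itself the value of the whole procedure, its early digits determine its later digits through these responses.

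\section{Conclusions}\label{sec:con}
This paper has shown that co-design over a two-state SD-MC cannot be solved exactly when the vehicle remembers its path and does not observe the channel. An arbitrarily weak channel memory and one binary decision suffice. The result concerns exact thresholds: the gaps in the reduction can be extremely small, and the fixed layout is large enough to contain a universal machine. For almost sure stability on the same class of instances, policies with memory admit linear programming approximations with explicit error bounds. The smallest layout on which the exact problem is undecidable is not determined here.

\section{Appendices}\label{sec:app}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rate}]
The box quantizer of \cite{HT}, started from $[-1,1]$, gives an estimate with $|x(t)-\hat x(t)|\le e^{hT}\xi_k$ on $[t_k,t_{k+1})$. With $u=-(h+1)\hat x$, the plant \eqref{plant} becomes $\dot x=-x+(h+1)(x-\hat x)$. Variation of constants, together with Minkowski's inequality when $m\ge1$, proves both sufficiency claims.

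For necessity, draw $x(0)$ uniformly from $[-1,1]$, independently of the vehicle and the rates, and condition on the latter two. Then $x(t_k)=e^{hkT}(x(0)-c)$, where $c$ depends on the received symbols and takes at most $2^{B_k}$ values. The points within $2^{-B_k-1}$ of these values have total length at most $1$. Hence $|x(t_k)|\ge\xi_k/2$ with conditional probability at least $1/2$. It follows that
\[
\E|x(t_k)|^m\ge2^{-m-1}\E\xi_k^m,\qquad \Prob\{|x(t_k)|\ge1/2\}\ge\tfrac12\Prob\{\xi_k\ge1\}.
\]
These inequalities give the necessity claims. The statement about $\E B_k$ uses $B_k\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:queue}]
Fix a universal one-tape Turing machine. Write a configuration as a string of cells followed by an end marker, with the machine state attached to the scanned cell. The next content of a cell depends only on that cell and its two neighbors. Hence a finite transducer can read a configuration $C_n$ from left to right and emit its successor $C_{n+1}$, with one blank added at each end. It finishes emitting $C_{n+1}$ when it reads the end marker of $C_n$.

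Code all symbols by words of equal length over $\{1,2\}$. Let the transducer ignore the digit $3$, emitting the empty word when it reads one. Enlarge its states so that each state $\theta$ records the word just emitted, and let $o(\theta)$ be this word followed by $K$ copies of $3$. Add a starting state $\theta_0$ whose output is the code of $C_0$ followed by $K$ copies of $3$. On reading a halting state of the Turing machine, the transducer enters an absorbing state $\theta_H$ with output $3^K$.

Until this happens, deleting every $3$ from \eqref{queue} leaves the code of $C_0C_1C_2\cdots$. So the queue machine halts exactly when the Turing machine does. Its number of states depends on neither $C_0$ nor $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:writer}]
For $w=w_1\cdots w_n$, let $f_w=f_{w_1}\circ\dots\circ f_{w_n}$ and $\alpha_w=\alpha_{w_1}\cdots\alpha_{w_n}$. Put $\gamma=1/40$ and $N=2N_0$, and choose $K$ such that
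\begin{equation}\label{K}
60N^2\,6^{-K}<\gamma^2\min_d\alpha_d .
\end{equation}
With the digits \eqref{queue}, let $\zeta=\lim_nf_{d_1\cdots d_n}(0)$. For every $n$, we have $\zeta\in f_{d_1\cdots d_n}([0.1,0.4])$.

\emph{Step 1: the background.} Define
\[
U(y)=\sum_{w\in\mathcal D^*}\gamma^{|w|+1}\sum_{v\in\mathcal V}\max\{y,f_w(v)\}.
\]
The weights sum to $\nu=4\gamma/(1-3\gamma)=4/37$, so $0\le U\le1/2$ on $I$. Separate the empty word and group the other words by their first digit. This gives
\[
U(0)=\gamma+\gamma\sum_d\big(\alpha_dU(0)+\nu d/10\big),
\]
so $U(0)$ is a computable rational. For $y\in I$, the same grouping and the order of the intervals $f_d(I)$ give
\[
\gamma^{-1}U(f_d(y))=2f_d(y)+0.9+(d-1)\nu f_d(y)+\Big(\alpha_dU(y)+\frac{\nu d}{10}\Big)+\sum_{d'>d}\Big(\alpha_{d'}U(0)+\frac{\nu d'}{10}\Big).
\]
Therefore $\Psi(y)=(y,U(y))^T$ satisfies
\[
\Psi(f_d(y))=L_d\Psi(y)+g_d\quad(y\in I),\qquad
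L_d=\alpha_d\begin{bmatrix}1&0\\ \gamma(2+(d-1)\nu)&\gamma\end{bmatrix},
\]
with computable rational vectors $g_d$ and with $|L_d|\le1/6$.

Composing these relations along the word $o(\theta)$ gives rational $L(\theta)$ and $g(\theta)$ such that
\[
\Psi(f_{o(\theta)}(y))=L(\theta)\Psi(y)+g(\theta)\qquad(y\in I).
\]
Each $L(\theta)$ is lower triangular with positive diagonal, and $|L(\theta)|\le6^{-K}$. Since $|\Psi|\le1/2$ on $I$, we also have $|g(\theta)|\le1$. Expanding $\zeta$ along the blocks in \eqref{queue} yields
\begin{equation}\label{predict}
\Psi(\zeta)=g(\theta_0)+\sum_{n\ge1}L(\theta_0)\cdots L(\theta_{n-1})\,g(\theta_n).
\end{equation}

\emph{Step 2: prefix tests.} Let $\sigma_0=\sigma_{0.5}=1$ and $\sigma_{0.1}=\sigma_{0.4}=-1$. The function $\chi(y)=\sum_v\sigma_v\max\{y,v\}$ vanishes outside $I$ and equals $1/10$ on $[0.1,0.4]$. The signs sum to zero, and the intervals $f_w(I)$ for distinct words of the same length are disjoint. Hence
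\begin{equation}\label{test}
\sum_{v\in\mathcal V}\sigma_v\max\{\zeta,f_w(v)\}=\alpha_w\,\chi(f_w^{-1}(\zeta))=\frac{\alpha_w}{10}\,\mathbf 1\{w=d_1\cdots d_{|w|}\}.
\end{equation}

\emph{Step 3: positive weights.} Take rational vectors $\eta$ and $\tilde g(\theta)$, $\theta\in\Theta$, in $\mathbb R^2$ with $|\eta|\le1$ and $|\tilde g(\theta)|\le2$. For a word $w$ of length $n\ge1$, let $\theta^w_0=\theta_0$ and $\theta_i^w=\tau(\theta^w_{i-1},w_i)$, and set
\[
D(w)=\eta^TL(\theta_0^w)\cdots L(\theta^w_{n-1})\,\tilde g(\theta_n^w).
\]
We construct a writer such that
\begin{equation}\label{goal}
\Phi(\zeta)=U(\zeta)+\sum_{n\ge1}D(d_1\cdots d_n).
\end{equation}

Divide $\mathbb R^N$ into blocks of size two, indexed by $\Theta$. Let $M_d$ be the matrix with block $L(\theta)/(\gamma\alpha_d)$ in position $(\theta,\tau(\theta,d))$ for each $\theta$, and zeros elsewhere. Let $\phi$ have the blocks $\tilde g(\theta)/(3N)$. Let $\iota$ have the block $\eta$ at $\theta_0$ and zeros elsewhere, and put $\psi_d^T=(30N/\gamma)\,\iota^TM_d$. Then
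\begin{equation}\label{rep}
\psi_{w_1}^TM_{w_2}\cdots M_{w_n}\phi=\frac{10D(w)}{\gamma^{n+1}\alpha_w}.
\end{equation}
By \eqref{K} and $|\tilde g(\theta)|\le2$, all entries of $M_d$, $\psi_d$ and $\phi$ have modulus less than $1/N$.

The inner nodes of the writer are the pairs $(i,\varsigma)$ with $1\le i\le N$ and $\varsigma=\pm1$. Its edges, for all indices, signs, seeds $v$ and digits $d$, are as follows.
\[
\begin{array}{llcl}
\text{from}&\text{to}&\text{label}&\text{weight}\\ \hline
\text{source}&\text{terminal}&v&\gamma\\[2pt]
\text{source}&(j,\varsigma)&v&\frac\gamma2\big(\frac1N+\varsigma\sigma_v\phi_j\big)\\[2pt]
(j,\varsigma)&(i,\varsigma')&d&\frac\gamma2\big(\frac1N+\varsigma\varsigma'(M_d)_{ij}\big)\\[2pt]
(j,\varsigma)&\text{terminal}&d&\gamma\big(1+\varsigma(\psi_d)_j\big)
\end{array}
\]
All weights are positive, and those leaving any node sum to at most $9\gamma<1/4$.

Consider the paths from the source to $(i,\varsigma)$ with labels $v,w_n,\dots,w_2$, in this order. Their total weight is
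\[
\frac{\gamma^n}2\Big(\frac1N+\varsigma\sigma_v(M_{w_2}\cdots M_{w_n}\phi)_i\Big).
\]
This follows by induction on $n$, since the terms that are odd in the intermediate sign cancel. By the same cancellation and \eqref{rep}, the paths to the terminal node with labels $v,w_n,\dots,w_1$ have total weight
\[
\gamma^{n+1}+10\,\sigma_vD(w)/\alpha_w .
\]
Each of them has $v_\pi=f_w(v)$. The terms $\gamma^{n+1}$, together with the direct edges, contribute $U(\zeta)$ to $\Phi(\zeta)$. By \eqref{test}, the remaining terms contribute the series in \eqref{goal}.

\emph{Step 4: the two writers.} For $F$, take $\eta=(1,-1)^T$, $\tilde g=g$ and $c_F=\eta^Tg(\theta_0)$. By \eqref{predict} and \eqref{goal},
\[
c_F+\Phi_F(\zeta)=U(\zeta)+\eta^T\Psi(\zeta)=\zeta .
\]
For $G$, take $\eta=(0,-1)^T$, $\tilde g(\theta)=g(\theta)-\mathbf 1\{\theta=\theta_H\}(0,1)^T$ and $c_G=\eta^Tg(\theta_0)$. Now $U(\zeta)+\eta^T\Psi(\zeta)=0$, so
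\[
\Delta=\sum_{n\ge1:\ \theta_n=\theta_H}\big[L(\theta_0)\cdots L(\theta_{n-1})\big]_{22}.
\]
Every term is positive, because the matrices are lower triangular with positive diagonal. The sum is nonempty exactly when the machine halts.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:embed}]
\emph{Step 1: a common form for all orders.} We define variables $W_k>0$ and $z_k$, determined by $s_0,\dots,s_{k-1}$, with $W_0=1$. For small rationals $b_1,b_2$, we then give a channel matrix that produces the update
\begin{equation}\label{update}
z_{k+1}=b_1W_k+b_2z_k,\qquad W_{k+1}=W_k-\omega z_{k+1},
\end{equation}
where $\omega=0$ if $m=0$ and $\omega=1$ otherwise.

For $m=0$, let $W_k=1$ and $z_k=\Prob\{R_k=r_2\mid\mathcal H\}-\rho$. The choice $P_{2j}=\rho+b_1+b_2(\mathbf 1\{j=2\}-\rho)$ gives \eqref{update}, and
\begin{equation}\label{mean}
\E B_k=k\bar r+(r_2-r_1)\,\E\sum_{j=1}^kz_j .
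\end{equation}

For $m\ge1$, let $\lambda_i=e^{mh\overline T_m}2^{-mr_i}$. By \eqref{ref}, these numbers are rational, $\lambda_1>\lambda_2$, and $(1-\rho)\lambda_1+\rho\lambda_2=1$. Put
\[
W_k^j=\E\big[e^{mhk\overline T_m}2^{-mB_k}\mathbf 1\{R_k=r_j\}\mid\mathcal H\big],\qquad
W_k=W_k^1+W_k^2,\qquad z_k=\sum_j(\lambda_j^{-1}-1)W_k^j .
\]
From $W^i_{k+1}=\lambda_i\sum_jP_{ij}(s_k)W_k^j$ we obtain
\begin{equation}\label{diff}
z_{k+1}=W_k-W_{k+1}=(\lambda_1-\lambda_2)\sum_j\big(P_{2j}(s_k)-\rho\big)W_k^j .
\end{equation}
So the choice $P_{2j}=\rho+\big(b_1+b_2(\lambda_j^{-1}-1)\big)/(\lambda_1-\lambda_2)$ gives \eqref{update}. For any period $T$,
\begin{equation}\label{moment}
\E\xi_k^m=e^{mhk(T-\overline T_m)}\,\E W_k .
\end{equation}

Fix a rational $\eps\in(0,1/10]$ so small that $|b_1|,|b_2|\le3\eps$ implies $0<P_{2j}<1$, $|P_{2j}-\rho|\le\delta$ and $W_{k+1}\le1.1\,W_k$. For $m\geq1$, the last bound is obtained from \eqref{diff}. In both cases, $b_2\ge0$ implies $P_{21}\le P_{22}$. We call $z_{k+1}$ the \emph{reward} of the step taken in region $s_k$.

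\emph{Step 2: the floor.} For $\beta\in I$ put
\[
\kappa(\beta)=\frac1{1+\omega\eps(1+\eps)\beta}\in\Big[\frac1{1+\eps},1\Big],\qquad
\alpha_d=\frac{\eps}{(1+\eps)\,\kappa(d/10)}\in(0,\eps].
\]
These $\alpha_d$ are the slopes. For an edge $e$ of a writer, let $\beta_e=v$ if its label is the seed $v$, and $\beta_e=d/10$ if its label is the digit $d$. Let $\kappa_e=\kappa(\beta_e)$.

Each writer receives an entrance region, an exit region, and one region for each of its edges. The entrances are $s_F$ and $s_G$, and $s_0=s_G$. There are two further regions, $s_J$ and $s_C$. In an entrance the vehicle is said to be at the source of that writer, and in an edge region it is at the head of that edge. It moves as follows.
\begin{itemize}
\item From a nonterminal node, it enters the region of each outgoing edge $e$ with probability $p_e/\kappa_e$. With the remaining probability, which is at least $1/2$, it enters the exit of that writer.
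\item From a terminal node it enters $s_J$. There the action \emph{Stop} leads to $s_C$, and the action \emph{Retry} leads to $s_F$.
\item From $s_C$ and from both exits it enters $s_G$.
\end{itemize}
From every region and under every policy, the vehicle enters $s_G$ within four steps with probability at least $1/2$. So, given any past, the time $\Lambda$ until the next visit to $s_G$ satisfies
\begin{equation}\label{tail}
\Prob\{\Lambda>4n\}\le2^{-n},\qquad \E\big[\Lambda\cdot1.15^{\Lambda}\big]\le C_0 ,
\end{equation}
where $C_0$ is an absolute constant. The second bound uses $1.15^4<2$.

The channel matrices are specified through \eqref{update}. Primes denote values after the step, and $\ell=W-\omega\eps z$.
\[
\begin{array}{ll}
\text{region}&\text{update}\\ \hline
s_F,\ s_G&z'=0\\
\text{edge }e\text{ with a seed}&z'=\eps\kappa_e\beta_eW\\
\text{edge }e\text{ with a digit}&z'=\eps\kappa_e\beta_e\ell+\frac{\eps}{1+\eps}z\\
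s_J,\ s_C&z'=\eps z\\
\text{exit of }X\in\{F,G\}&z'=b_XW
\end{array}
\]
The constants $b_X$ are chosen in Step 3 and satisfy $|b_X|\le3\eps$. Every row then has $|b_1|\le3\eps$ and $0\le b_2\le\eps$. Hence \eqref{near} holds, and the instance is regenerative.

\emph{Step 3: one pass.} A \emph{pass} begins at an entrance and ends after the step in the exit or in $s_J$. Its law does not depend on the policy. All its rewards are proportional to the value of $W$ at the entrance, which we normalize to $1$.

After the step in a seed region,
\[
\ell'=1-\omega(1+\eps)z'=\kappa_e,\qquad z'=\eps\ell'\beta_e .
\]
If $z=\eps\ell y$ before the step in a region with digit $d$, then
\[
\ell'=W-\omega(1+\eps)z'=\ell\big(1-\omega\eps(1+\eps)\kappa_e\beta_e\big)=\kappa_e\ell,\qquad z'=\eps\ell'f_d(y).
\]
The step in $s_J$ gives $W'=\ell$. Let $\kappa_\pi$ be the product of the $\kappa_e$ along a path $\pi$ from the source to the terminal node. The vehicle follows $\pi$ with probability $p_\pi/\kappa_\pi$, and the pass then ends with
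\begin{equation}\label{end}
(W,z)=\kappa_\pi\,(1,\ \eps^2v_\pi).
\end{equation}
The action \emph{Stop} then earns $\eps^3\kappa_\pi v_\pi$ in $s_C$. The action \emph{Retry} begins a pass through $F$ with $W=\kappa_\pi$.

The expected reward of a pass through $X$ has the form $A_X+b_XA_X'$, where $A_X$ is earned outside the exit. Each reward earned there lies in $[0,\eps/2]$. The expected number of visits to edge regions is at most $1$, and $s_J$ is visited at most once. Thus $0\le A_X\le\eps$. The immediate move from the entrance to the exit shows that $A_X'\ge1/2$.

Both numbers are computable rationals. Indeed, consider for each edge the expected sum of $(\ell,\ell y)$ over the visits to its region. A digit edge $e$, weighted by its probability, acts on this pair as $(\ell,\ell y)\mapsto p_e(\ell,\ \beta_e\ell+\alpha_d\ell y)$. The expected sums therefore solve a rational linear fixed-point system whose matrix has $1$-norm at most $1.3/4<1$. The numbers $A_X$ and $A'_X$ are rational affine functions of the solution.

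Set $b_X=(\eps^3c_X-A_X)/A_X'$. Then $|b_X|\le3\eps$, and a pass through $X$ has expected reward $\eps^3c_X$.

\emph{Step 4: one tour.} Let $\mu^\star$ be the policy that chooses \emph{Stop} exactly when the path $\pi$ of the current pass has $v_\pi\ge\zeta$. We claim that, under any policy and given any past of the vehicle, a tour begun with weight $W$ satisfies
\begin{equation}\label{tour}
\E[\text{reward of the tour}]\le\eps^3\Delta\,W,\quad\text{with equality under }\mu^\star .
\end{equation}
Normalize to $W=1$. A tour consists of one pass through $G$, some passes through $F$, and possibly a final step in $s_C$. Let $Y_n$ be the reward of the tour if it has at most $n$ passes. Otherwise, let $Y_n$ be the reward of the first $n$ passes plus $\eps^3\zeta W^{(n)}$, where $W^{(n)}$ is the value of $W$ at the start of pass $n+1$.

By \eqref{end},
\[
\E Y_1\le\eps^3c_G+\sum_\pi\frac{p_\pi}{\kappa_\pi}\,\eps^3\kappa_\pi\max\{v_\pi,\zeta\}=\eps^3\Delta .
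\]
In the same way, given the past at the start of pass $n+1$, the expectation of $Y_{n+1}-Y_n$ is at most
\[
\eps^3W^{(n)}\big(c_F+\Phi_F(\zeta)-\zeta\big)=0 .
\]
If there is no such pass, then $Y_{n+1}=Y_n$. Both inequalities are equalities under $\mu^\star$. The variables $|Y_n|$ are bounded by a constant times $\Lambda\cdot1.1^\Lambda$, where $\Lambda$ is the length of the tour. So \eqref{tail} and dominated convergence prove \eqref{tour}.

\emph{Step 5: the case $\Delta=0$.} Take any policy and any $k$. Let $k'$ be the first time, at or after $k$, at which the vehicle is in $s_G$. At most $k$ tours begin before time $k$, and whether a tour does so is known when it begins. Summing \eqref{tour} over these tours gives
\[
\E\sum_{j=1}^{k'}z_j\le0 .
\]
For $m=0$, we have $|z_j|\le1$ and $\E(k'-k)\le C_0$. Then \eqref{mean} gives $\E B_k\le k\bar r+(r_2-r_1)C_0$. Hence $J^\star\ge1-\rho$, and $T_0^\star\le\overline T_0$ by Lemma \ref{lem:rate}.

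For $m\ge1$, the sum of the rewards equals $1-W_{k'}$. By \eqref{tail},
\[
1\le\E W_{k'}\le\E\big[1.1^{k'-k}W_k\big]\le C_0\,\E W_k .
\]
By \eqref{moment} and Lemma \ref{lem:rate}, no period $T\ge\overline T_m$ allows stability of order $m$.

\emph{Step 6: the case $\Delta>0$.} Use $\mu^\star$. The tours, together with the rates generated during them, are independent and identically distributed. For $m=0$, the law of large numbers and \eqref{tour} give
\[
\frac{B_k}k\to\bar r+\frac{(r_2-r_1)\eps^3\Delta}{\E\Lambda}>\bar r\quad\text{almost surely}.
\]
Hence $T_0^\star>\overline T_0$. Moreover, $\mu^\star$ is feasible in Problem \ref{p2} and its cost is less than $1-\rho$.

For $m\ge1$, let $Z\le1.1^\Lambda$ be the factor by which a tour multiplies $W$. By \eqref{tour}, $\E Z=1-\eps^3\Delta<1$. By \eqref{tail} and dominated convergence, there is a $\varrho>1$ with $1.1\varrho\le1.15$ and $\E[\varrho^\Lambda Z]<1$. Grouping the times by tours gives
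\[
\sum_{k\ge0}\varrho^k\,\E W_k\le C_0\sum_{i\ge0}\big(\E[\varrho^\Lambda Z]\big)^i<\infty .
\]
By \eqref{moment} and Lemma \ref{lem:rate}, $T_m^\star\ge\overline T_m+(\ln\varrho)/(mh)>\overline T_m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lp}]
The probability $y_k=\Prob\{R_k=r_2\mid\mathcal H\}$ obeys
\[
y_{k+1}=P_{21}(s_k)+\big(P_{22}(s_k)-P_{21}(s_k)\big)y_k,\qquad y_0=0 .
\]
Let $\hat y_k$ obey the same recursion, rounded down to a multiple of $1/n$ after each step. By induction, $|y_k-\hat y_k|\le1/(n(1-\vartheta))$.

The pairs $(s_k,\hat y_{k+1})$ form a finite MDP with the same policies as the vehicle. Give it the reward $\hat y_{k+1}$. It is unichain, since every policy returns to $s_0$ and $\hat y_{k+1}$ always has the same value there. By \cite[Ch.~8]{Put}, its optimal average reward $\hat y^\star$ over all policies is the value of a linear program and is attained by a deterministic stationary policy of that MDP. Call this policy $\mu_n$, and set $T^{(n)}=\big(r_1+(r_2-r_1)\hat y^\star\big)\ln2/h$.

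Every policy has $\limsup_k\E B_k/k\le h(T^{(n)}+\eps_n)/\ln2$. Under $\mu_n$, the tours are i.i.d.\ with finite mean length, so $B_k/k$ converges almost surely to a constant that is at least $h(T^{(n)}-\eps_n)/\ln2$. Lemma \ref{lem:rate} gives both bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:np}]
Use \eqref{update} with $m=0$ and with the $\eps$ fixed in Step 1 of the proof of Proposition \ref{prop:embed}. Take a simple graph without isolated vertices. The regions are $s_0$, the vertices $i$, and the triples $(i,\varsigma,1)$ and $(i,\varsigma,2)$ with $\varsigma=\pm1$.

From $s_0$, the vehicle enters a vertex drawn in proportion to its degree. At $i$ it chooses $\varsigma$, and then visits $(i,\varsigma,1)$ and $(i,\varsigma,2)$. From there it enters $s_0$ with probability $1/2$, and otherwise a uniformly drawn neighbor of $i$. The updates in the four kinds of region are, respectively,
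\[
z'=0,\qquad z'=\eps z,\qquad z'=-\varsigma\eps z-\varsigma(\eps+\eps^2/2),\qquad z'=\varsigma\eps .
\]
The rewards that are linear in one choice $\varsigma$ cancel in expectation. What remains is $-\eps^3\varsigma\varsigma'$ for each edge crossed, where $\varsigma$ and $\varsigma'$ are the choices at its two ends. A tour has mean length $7$ and crosses one edge on average, and each crossed edge is uniformly distributed.

Let $\bar\varsigma_i$ be the mean choice of a stationary policy at $i$. The expected reward of a tour is $-\eps^3$ times the average of $\bar\varsigma_i\bar\varsigma_j$ over the edges. This expression is multilinear, so its maximum is $\eps^3(2c^\star-1)$, where $c^\star$ is the largest fraction of edges in a cut. By the law of large numbers and Lemma \ref{lem:rate}, the best stationary MATI is
\[
\overline T_0+\frac{(r_2-r_1)\,\eps^3\ln2}{7h}\,(2c^\star-1).
\]
Approximating $c^\star$ within a ratio better than $16/17$ is NP-hard \cite{Has}. Since $c^\star\ge1/2$, so is approximating it within $1/100$, and the claim follows.
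\end{IEEEproof}

\end{document}
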